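# Switching Stepsizes and Saddle Points in SQP: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when an SQP method that switches between finitely many stepsizes can be attracted to a saddle point. The saddle is a KKT point with independent active gradients, strict complementarity and a nonsingular reduced Hessian, and the matrix of the subproblem is a smooth function of the iterate. An explicit number $\Delta$ is formed from the stepsizes and the eigenvalues of the linearized iteration. If every stepsize contracts the stable directions and $\Delta<1$, then only a null set of points can remain near the saddle, whatever the switching rule. The criterion is exact for a saddle of index one and two stepsizes that do not overshoot, under a generic nondegeneracy condition: if $\Delta\ge1$, a memoryless rule draws a set of positive measure to the saddle. A generic saddle of any index that has a stable direction attracts an open set under suitable switching between two small stepsizes. Finally, the switching algorithm of Tzallas-Regas and Rustem, with identity matrices and its published line search constants, is shown to converge to a saddle of a polynomial problem from an open set of starting points.

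**Keywords:** Nonlinear Programming, SQP, Saddle Points, Merit Functions, Switching Stepsize Strategies, Adaptive Stepsizes

## 1 Introduction

This paper concerns Sequential Quadratic Programming (SQP) methods for

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0, \tag{ICP}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. The Lagrangian is $\mathcal L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$.

A line search on an exact penalty function makes SQP globally convergent [2, 3], but it may reject unit steps near a solution [4]. The KKT residual is better suited to the final iterations, but it does not distinguish minimizers from other KKT points. Tzallas-Regas and Rustem [1] therefore switch between three merit functions, and rely on the two penalty functions among them to lead the iterates to a minimum. Their convergence theory, like that of [2, 3], concerns KKT points only. Second-order guarantees for SQP are usually obtained by adding directions of negative curvature [5].

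For simpler methods such directions are known to be unnecessary. Gradient descent and proximal methods with a constant stepsize avoid strict saddles from almost every starting point [6, 7]. This extends to stepsize schedules that are fixed in advance [8, 9]. Muşat and Boumal [10] point out that these arguments do not apply when the stepsize depends on the iterates. They obtain avoidance for a backtracking rule that is modified so that the stepsize eventually becomes constant. Their results allow degenerate saddles and large steps, which we do not treat.

We ask what happens if the switching never stops. Suppose that a rule of any kind chooses the stepsizes from a finite set $\mathcal A$. Each stepsize on its own avoids the saddle. Does the combination?

The answer is governed by a threshold. Consider a saddle of index one at which the search direction has the linearization $-M$. Let $-\kappa$ be the negative eigenvalue of $M$ and $h$ its smallest positive eigenvalue. Take two stepsizes $\alpha^+>\alpha^-$ that do not overshoot, and assume a generic nondegeneracy condition ((C1) and (C2) below). Theorem 5.1 shows that *every* switching rule avoids the saddle locally, outside a null set, if and only if

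$$\frac{(1-\alpha^+h)^2}{1+\alpha^+\kappa}+\frac{(1-\alpha^-h)^2}{1+\alpha^-\kappa}<1. \tag{1}$$

The two stepsizes have stable manifolds that are tangent at the saddle but differ in curvature. Inside the cusp between them, each step pushes the iterate away from its own manifold and towards the other one. When (1) fails, the two effects can be balanced forever. Short steps, which are the cautious choice for global convergence, are thus the dangerous ones here.

We also obtain the following results.

- The sufficient condition for avoidance extends to any index and any finite set of stepsizes that contract the stable directions. It needs no genericity assumption (Theorem 4.1).
- For a Newton method that corrects only the negative curvature, two halvings of the unit step are always locally safe, and three need not be (Corollary 5.2).
- A generic saddle of any index that has a stable direction can be made attracting by two small stepsizes. Every step satisfies the Armijo condition for the $l_\infty$ merit function (Theorem 5.2).
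- The switch of [1], with $B_k=I$, produces the attraction on a suitable polynomial problem (Theorem 6.1). A fixed rule for gradient descent produces it on an open set of problems (Theorem 6.2).

Two ideas are borrowed from other fields. Counting stepsize sequences against the growth of unstable volume is the argument behind the data rate theorems of control theory [11, 12]. The limiting model of Section 3 is an iterated function system [13]; for two-map self-affine systems in higher dimension, nonempty interior was studied in [14]. What is specific to optimization is that the stepsize has no control over the stable subspace at first order. The control appears at second order, and this produces the squares in (1).

Section 2 describes the iteration, and Section 3 defines the threshold. Avoidance is proved in Section 4 and attraction in Section 5. Section 6 treats the two explicit rules.

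Subscripts $j,k$ count iterations, and a subscript $+$ marks the next iterate. The columns of $\nabla g$ are the constraint gradients. The letters $C$ and $c$ denote positive constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Measure means Lebesgue measure.

## 2 Algorithmic Framework

At a point $x$, let $d(x)$ be the solution and $\hat\mu(x)$ a multiplier of

$$\underset{d}{\text{minimize}}\ \ \langle d,\nabla f(x)\rangle+\tfrac12\langle d,B(x)d\rangle\quad\text{subject to } g(x)+\nabla g(x)^Td\le0. \tag{QPS}$$

The iteration is

$$x_{k+1}=G_{\alpha_k}(x_k),\qquad G_\alpha(x)=x+\alpha d(x).$$

Without constraints and with $B=I$, this is gradient descent. We place the KKT point under study at the origin and denote its multiplier by $\mu_*$. The following assumptions hold throughout.

**(A1)** The functions $f,g$ are of class $C^4$. The matrix $B(x)$ is symmetric positive definite and of class $C^3$.

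**(A2)** The active constraint gradients at $0$ are linearly independent, and strict complementarity holds.

Let $\mathcal I$ be the active set and $N=\nabla g_{\mathcal I}(0)$. Let the columns of $Z$ be an orthonormal basis of $T=\ker N^T$, and put $H=\nabla^2_x\mathcal L(0,\mu_*)$.

**(A3)** The matrix $Z^THZ$ is nonsingular and has $q\ge1$ negative eigenvalues.

We call such a point a *saddle of index $q$*. Nondegenerate constrained maximizers are included.

**Lemma 2.1 (Linearization)** *Near $0$ the direction $d$ is of class $C^3$, with $d(0)=0$ and $Dd(0)=-M$, where*

$$M=I-S\,(B(0)-H),\qquad S=Z(Z^TB(0)Z)^{-1}Z^T.$$

*The eigenvalues of $M$ are those of $(Z^TB(0)Z)^{-1}Z^THZ$, together with $1$ repeated $|\mathcal I|$ times.*

**Proof:** The linear system

$$Bd+\nabla f+\nabla g_{\mathcal I}\,\hat\mu_{\mathcal I}=0,\qquad g_{\mathcal I}+\nabla g_{\mathcal I}^Td=0$$

has a unique $C^3$ solution near $0$. By (A2), its multipliers are positive and the other linearized constraints hold strictly. It therefore solves (QPS).

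Differentiation at $0$ gives $N^TM=N^T$ and $Z^TB(0)M=Z^TH$. These equations determine $M$, and the stated matrix satisfies them. They also show that $M$ leaves $T$ invariant, acts on $T$ by the stated reduced matrix, and induces the identity on $\mathbb R^n/T$. □

Thus $M$ has $q$ negative eigenvalues $-\kappa_1,\dots,-\kappa_q$, with $B(0)$-orthonormal eigenvectors $e_1,\dots,e_q\in T$. All its other eigenvalues are positive. Let $E^u$ be the span of the $e_i$, and let $E^s$ be the complementary invariant subspace. We write $x=(x^s,y)$, where $x^s\in E^s$ and $y=(y^1,\dots,y^q)$ are the coordinates of the $E^u$ component.

Let $h$ and $h_{\max}$ be the smallest and largest positive eigenvalues of $M$. Conditions on $h_{\max}$ are void if $E^s=\{0\}$. Define the quadratic forms

$$p_i(v)=-\tfrac12\,y^i\big(D^2d(0)[v,v]\big),\qquad i=1,\dots,q.$$

For gradient descent, $p_i(v)=\frac12D^3f(0)[v,v,e_i]$. The attraction results use two further conditions.

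**(C1)** Every stepsize under consideration satisfies $\alpha h_{\max}\le1$.

**(C2)** $E^s\ne\{0\}$, the eigenvalue $h$ is semisimple, and it has an eigenvector $v$ with $p_i(v)\ne0$ for all $i$.

Condition (C1) holds if $\alpha\le1$ and $B(0)-\alpha H$ is positive semidefinite on $T$.

When $E^s\neq\{0\}$, condition (C2) is generic for a given $B(\cdot)$. Indeed, a small quadratic change of $f$ makes the reduced eigenvalues distinct and different from $1$, and then $h$ is semisimple. Adding a cubic form $P$ to $f$ leaves $M$ unchanged and changes $d$ by $-S\nabla P+O(\|x\|^3)$. Since $y^i(Sa)=\langle e_i,a\rangle$, this changes $p_i(v)$ by $\frac12D^3P[v,v,e_i]$, and these $q$ numbers can be prescribed freely. Once obtained in this way, (C2) persists under small perturbations.

## 3 Stepsize Strategies

### 3.1 Arbitrary Switching

Let $\mathcal A$ be a finite set of positive stepsizes. An *$\mathcal A$-orbit* is a sequence $x_{k+1}=G_{\alpha_k}(x_k)$ with all $\alpha_k\in\mathcal A$. No restriction is placed on how $\alpha_k$ is chosen. In particular, the choice may involve several merit functions and the whole history of the run.

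The saddle is *safe for $\mathcal A$* if it has a neighborhood $\Omega$ such that the points that have an $\mathcal A$-orbit contained in $\Omega$ form a null set.

The saddle *attracts an open set* (respectively, *a set of positive measure*) *under $\mathcal A$* if every neighborhood $\Omega$ contains a nonempty such set, each point of which has an $\mathcal A$-orbit that stays in $\Omega$ and converges to $0$.

Let $r_\alpha$ be the spectral radius of $I-\alpha M$ on $E^s$, with $r_\alpha=0$ if $E^s=\{0\}$. The quantity that decides between the two behaviors is

$$\Delta(\mathcal A)=\sum_{\alpha\in\mathcal A}\rho_\alpha,\qquad \rho_\alpha=\frac{r_\alpha^{2q}}{\prod_{i=1}^q(1+\alpha\kappa_i)}. \tag{2}$$

Under (C1) we have $r_\alpha=1-\alpha h$, so that (1) reads $\Delta<1$.

### 3.2 The Limiting Model

Section 5 shows that the unstable coordinates, divided by a quadratic function of the slowest stable component, evolve approximately by the affine maps

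$$F_\alpha(s)^i=\frac{(1+\alpha\kappa_i)s^i-\alpha}{(1-\alpha h)^2},\qquad s\in\mathbb R^q. \tag{3}$$

For $q=1$, under (C1) and $\alpha h<1$, this becomes

$$F_\alpha(s)=s_\alpha+\frac{s-s_\alpha}{\rho_\alpha},\qquad s_\alpha=\frac1{\kappa+2h-\alpha h^2}.$$

Given two stepsizes $\alpha^+>\alpha^-$, we write $F^\pm$, $\rho^\pm$ and $s^\pm$ for the corresponding objects. Put $\ell=s^+-s^->0$ and

$$W=\big(s^+-\rho^+\ell,\ s^-+\rho^-\ell\big).$$

This interval lies in $(s^-,s^+)$. It is nonempty exactly when $\rho^++\rho^->1$.

**Lemma 3.1 (An invariant interval)** *Let $\bar s\in W$. There are $\omega>0$ and a compact interval $K\subset(s^-,s^+)$, containing $[\bar s-2\omega,\bar s+2\omega]$, such that for every $s\in K$:*

1. *if $s\ge\bar s-\omega$, then $[F^+(s)-\omega,F^+(s)+\omega]\subset K$;*
2. *if $s\le\bar s+\omega$, then $[F^-(s)-\omega,F^-(s)+\omega]\subset K$.*

**Proof:** Both maps are increasing, and $F^+(s)<s<F^-(s)$ on $(s^-,s^+)$. Since $\bar s\in W$, we have $s^-<F^+(\bar s)$ and $F^-(\bar s)<s^+$. Choose $K=[k^-,k^+]$ with

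$$s^-<k^-<F^+(\bar s),\qquad F^-(\bar s)<k^+<s^+.$$

Then $F^+([\bar s,k^+])$ and $F^-([k^-,\bar s])$ lie in the interior of $K$. Continuity gives $\omega$. □

## 4 Avoidance of Saddle Points

In this section we assume that $\alpha h_{\max}<2$ for all $\alpha\in\mathcal A$, so that $r_\alpha<1$. Put $\Lambda_\alpha=\operatorname{diag}(1+\alpha\kappa_i)$, and let $\lambda>1$ be the smallest of the numbers $1+\alpha\kappa_i$. Fix $\varepsilon\in(0,1)$ so small that $r_\alpha+2\varepsilon<1<\lambda-\varepsilon$ and

$$\rho_\alpha(\varepsilon):=\frac{(r_\alpha+2\varepsilon)^{2q}}{(1-\varepsilon)^q\det\Lambda_\alpha}<1\qquad(\alpha\in\mathcal A).$$

A suitably scaled Jordan basis of $M$ gives a Euclidean norm on $E^s$ in which $\|(I-\alpha M)|_{E^s}\|\le r_\alpha+\varepsilon$ for all $\alpha\in\mathcal A$. We use the Euclidean norm of $y$, and $\|x\|=\max\{\|x^s\|,\|y\|\}$.

Write $G_\alpha(x)=(I-\alpha M)x+R_\alpha(x)$. Let $\Omega$ be a closed ball about $0$ on which $\|DR_\alpha(x)\|\le C\|x\|\le\varepsilon$. A vector $\delta=(\delta^s,\delta^u)$ is called *steep* if $\|\delta^s\|\le\|\delta^u\|$.

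**Lemma 4.1 (Orbits near the saddle)**

1. *If $x,\tilde x\in\Omega$ and $\delta=x-\tilde x$ is steep, then $\delta_+=G_\alpha(x)-G_\alpha(\tilde x)$ is steep, and*
$$\|\delta_+^u-\Lambda_\alpha\delta^u\|\le C\max\{\|x\|,\|\tilde x\|\}\,\|\delta^u\|\le\varepsilon\|\delta^u\|.$$
*The same holds for $\delta_+=DG_\alpha(x)\delta$ with $\delta$ steep.*
2. *Every $\mathcal A$-orbit contained in $\Omega$ satisfies*
$$\|x_{k+1}\|\le(r_{\alpha_k}+2\varepsilon)\|x_k\|,\qquad \|y_k\|\le C\|x_k\|^2.$$

**Proof:** For steep $\delta$ we have $\|\delta\|=\|\delta^u\|$, so the bound on $DR_\alpha$ gives the displayed estimate. It also gives

$$\|\delta_+^s\|\le(r_\alpha+2\varepsilon)\|\delta^u\|\le(\lambda-\varepsilon)\|\delta^u\|\le\|\delta_+^u\|.$$

This proves the first part.

Taking $\tilde x=0$ shows that an orbit containing a nonzero steep point leaves $\Omega$. An orbit contained in $\Omega$ therefore has $\|x_k\|=\|x_k^s\|$ for all $k$, which gives the contraction estimate. Solving the recursion for $y$ backwards and using the boundedness of the orbit, we obtain

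$$\|y_k\|\le C\sum_{j\ge0}\lambda^{-j-1}\|x_{k+j}\|^2\le C\|x_k\|^2. \qquad □$$

For a word $w=(\alpha_0,\dots,\alpha_{k-1})$, let $X_w$ be the set of points that have an $\mathcal A$-orbit contained in $\Omega$ whose first stepsizes are $w$. It is compact, being the projection of a closed subset of $\Omega\times\mathcal A^{\mathbb N}$.

**Lemma 4.2 (The volume of one word)** *There is $C$ such that every word $w$ satisfies*

$$\operatorname{vol}(X_w)\le C\prod_{j<k}\rho_{\alpha_j}(\varepsilon).$$

**Proof:** Fix $x^s$ and let $Y=\{y:(x^s,y)\in X_w\}$. Let $\psi(y)$ be the unstable component of the point reached from $(x^s,y)$ by the word $w$. The difference of two points of the slice is steep. By Lemma 4.1, $\psi$ is therefore injective on $Y$.

The same lemma, applied to tangent vectors, shows that on $Y$

$$D\psi=(\Lambda_{\alpha_{k-1}}+E_{k-1})\cdots(\Lambda_{\alpha_0}+E_0),\qquad\|E_j\|\le\varepsilon.$$

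Hence $|\det D\psi|\ge\prod_j(1-\varepsilon)^q\det\Lambda_{\alpha_j}$.

By the second part of Lemma 4.1, $\psi(Y)$ lies in a $q$-dimensional ball of radius $C\prod_j(r_{\alpha_j}+2\varepsilon)^2$. The change of variables formula now bounds the measure of $Y$ by $C\prod_j\rho_{\alpha_j}(\varepsilon)$. Integration over $x^s$ completes the proof. □

**Theorem 4.1 (Avoidance under arbitrary switching)** *Let (A1)–(A3) hold, and let $\alpha h_{\max}<2$ for all $\alpha\in\mathcal A$. If $\Delta(\mathcal A)<1$, then the saddle is safe for $\mathcal A$.*

**Proof:** Choose $\varepsilon$ so that $\sum_\alpha\rho_\alpha(\varepsilon)<1$. For every $k$, the points that have an orbit in $\Omega$ are covered by the sets $X_w$ with $w$ of length $k$. Their total measure is at most $C(\sum_\alpha\rho_\alpha(\varepsilon))^k$, which tends to zero. □

The proof uses only that $G_\alpha$ is $C^2$, fixes $0$, and has derivative $I-\alpha M$ there. A step with a smooth second-order correction may therefore be admitted as a further element of $\mathcal A$, with its own term in (2).

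When $\Delta\ge1$, safety can be restored by switching rarely.

**Corollary 4.1** *Let $\alpha h_{\max}<2$ on $\mathcal A$, with no condition on $\Delta$. There is $\delta>0$ such that, for almost every $x_0$, every $\mathcal A$-orbit from $x_0$ that is contained in $\Omega$ changes its stepsize more than $\delta k$ times in the first $k$ iterations, for all large $k$.*

**Proof:** Let $\bar\rho=\max_\alpha\rho_\alpha(\varepsilon)<1$. The number of words of length $k$ with at most $\delta k$ changes is at most $|\mathcal A|^{1+\delta k}\sum_{i\le\delta k}\binom ki$. For small $\delta$ this is $O(\bar\rho^{-k/2})$. Apply Lemma 4.2 and the Borel–Cantelli lemma. □

To pass to remote starting points we follow [10]. For an index set $\mathcal J$, let $d_{\mathcal J}$ solve the subproblem with the constraints in $\mathcal J$ as equalities and the others omitted. It is defined and smooth on the open set where their gradients are independent. Call $\alpha$ *nonsingular* if $\det(I+\alpha Dd_{\mathcal J})\ne0$ almost everywhere on that set, for every $\mathcal J$.

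**Corollary 4.2** *All but countably many stepsizes are nonsingular. Suppose that a method uses a countable set of nonsingular stepsizes, and that its runs converging to $0$ eventually use only stepsizes from a set $\mathcal A$ for which $0$ is safe. Then it converges to $0$ only from a null set of starting points.*

**Proof:** For fixed $x$ and $\mathcal J$, the determinant is a polynomial in $\alpha$ of degree at most $n$, equal to $1$ at $\alpha=0$. Each $x$ therefore belongs to at most $n$ of the singular sets for this $\mathcal J$. Only countably many of these sets can have positive measure.

Whenever (QPS) is feasible, a multiplier of minimal support $\mathcal J$ has independent constraint gradients, and $d(x)=d_{\mathcal J}(x)$. For nonsingular $\alpha$, the inverse function theorem then shows that preimages of null sets under $G_\alpha$ are null. The starting points in question lie in a countable union of iterated preimages of a null set. □

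The unit step can be singular, for example when an active constraint is linear. Theorem 4.1 itself is not affected by this.

## 5 Convergence to Saddle Points

Assume (C1), (C2) and $\alpha h<1$ on $\mathcal A$. Write $E^s=V\oplus V'$, where $V=\ker(M-hI)$ and $V'$ is the complementary invariant subspace. The eigenvalues of $I-\alpha M$ on $V'$ lie in $[0,1-\alpha h)$. We may therefore choose the norm of Section 4 so that, in addition,

$$\|(I-\alpha M)|_{V'}\|\le\gamma_0(1-\alpha h)\qquad(\alpha\in\mathcal A)$$

for some $\gamma_0<1$. Normalize the vector of (C2) by $\|v\|=1$. For $x=(z,z',y)$ with $z\ne0$ and $z/\|z\|$ near $v$, define

$$t=\|z\|,\qquad \eta=t+\frac{\|z'\|}{t},\qquad s^i=\frac{y^i}{p_i(z)}.$$

### 5.1 Reduction to the Model

**Lemma 5.1** *For every $R>0$ there are $C,\delta>0$ and $\gamma\in(0,1)$ with the following property. Suppose that an $\mathcal A$-orbit has $\eta_0\le\delta$, $\|z_0/t_0-v\|\le\delta$, and $\|s_j\|\le R$ for $j\le k$. Then, for $j\le k$,*

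$$\|s_{j+1}-F_{\alpha_j}(s_j)\|\le C\gamma^j\eta_0, \tag{4}$$

*and, for $j\le k+1$,*

$$\eta_j\le C\gamma^j\eta_0,\qquad |p_i(z_j)|\asymp t_j^2,\qquad \|x_j\|\asymp t_j\asymp t_0\prod_{l<j}(1-\alpha_lh).$$

*The constants do not depend on $k$.*

**Proof:** Consider one step from a point where $\eta$ is small, $\|s\|\le R$, and $z/t$ is so close to $v$ that $|p_i(z)|\asymp t^2$. Then $y=O(t^2)$ and $x=O(t)$. Taylor expansion of $d$ gives

$$\begin{aligned}
z_+&=(1-\alpha h)z+O(t^2),\\
\|z'_+\|&\le\gamma_0(1-\alpha h)\|z'\|+O(t^2),\\
y_+^i&=(1+\alpha\kappa_i)y^i-\alpha p_i(z)+O(t^2\eta).
\end{aligned}$$

The first line implies that $p_i(z_+)=(1-\alpha h)^2p_i(z)(1+O(t))$. With the third line, this gives $s_+=F_\alpha(s)+O(\eta)$.

The first two lines give, for some $\gamma_1<1$,

$$t_+\le\gamma_1t,\qquad \frac{\|z'_+\|}{t_+}\le\gamma_1\frac{\|z'\|}{t}+Ct.$$

As long as the one-step estimates apply, we obtain $\eta_j\le C(j+1)\gamma_1^j\eta_0\le C\gamma^j\eta_0$ for any fixed $\gamma\in(\gamma_1,1)$. The direction $z/t$ moves by $O(t)$ in each step, and so by $O(t_0)$ in total. For small $\delta$, the one-step estimates therefore apply up to step $k$, by induction.

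Finally, $t_+=(1-\alpha h)t(1+O(t))$ and $\sum_jt_j=O(t_0)$. This gives the product formula. □

### 5.2 Saddles of Index One

**Theorem 5.1 (The threshold is exact)** *Let (A1)–(A3), (C1) and (C2) hold, with $q=1$ and $\mathcal A=\{\alpha^+,\alpha^-\}$. Then the saddle is safe for $\mathcal A$ if and only if $\Delta(\mathcal A)<1$. More precisely, consider the memoryless rule*

$$\alpha_k=\alpha^+\ \text{ if } s_k>\bar s,\qquad \alpha_k=\alpha^-\ \text{ otherwise.} \tag{5}$$

1. *If $\Delta>1$ and $\bar s\in W$, the saddle attracts an open set under (5). This remains true if the stepsize is chosen arbitrarily whenever $|s_k-\bar s|\le\omega$, with $\omega$ as in Lemma 3.1.*
2. *If $\Delta=1$ and $\bar s=s^-+\rho^-\ell$, the saddle attracts a set of positive measure under (5).*

**Proof:** If $\Delta<1$, Theorem 4.1 applies. Let $\Delta\ge1$. Since $\rho^-<1$, we have $\rho^+>0$, so $\alpha^+h<1$. We may use Lemma 5.1 with $R=s^+$.

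*Part 1.* Take $K$ and $\omega$ from Lemma 3.1. Consider the open set of starting points with $\eta_0$ small, $z_0/t_0$ close to $v$, and $s_0$ in the interior of $K$. For small $\eta_0$ the error in (4) is at most $\omega$. By Lemma 3.1 and induction, $s_k\in K$ for all $k$. Lemma 5.1 then gives $\|x_k\|\le C\gamma^k\eta_0$.

*Part 2.* Put $J=[s^-,s^+]$. Now $F^-$ maps $[s^-,\bar s]$ onto $J$, and $F^+$ maps $[\bar s,s^+]$ onto $J$. Fix $(z_0,z'_0)$ as in Lemma 5.1, and let $y_0$ vary so that $s_0$ ranges over $J$.

Let $\epsilon_k=C\gamma^k\eta_0$ be the bound in (4). Call iteration $k$ *critical* if $s_k$ is within $\epsilon_k$ of one of the points $s^-,\bar s,s^+$. Both maps expand distances. Hence $s_k\in J$ implies $s_{k+1}\in J$ unless $k$ is critical. An orbit without critical iterations therefore converges to $0$. It remains to bound the measure of the other values of $s_0$.

Consider two orbits from the slice that use the same word $w$ of length $k$, and whose values $s_j,\tilde s_j$ lie in $J$ for $j\le k$. Their norms are summable. Lemma 4.1 therefore gives

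$$|y_k-\tilde y_k|\ge c\,|y_0-\tilde y_0|\prod_{j<k}(1+\alpha_j\kappa),\qquad \|z_k-\tilde z_k\|\le C|y_k-\tilde y_k|.$$

By Lemma 5.1, $t_k\asymp\tilde t_k\asymp t_0\prod_{j<k}(1-\alpha_jh)$. Writing $p=p_1$, we obtain

$$|s_k-\tilde s_k|\ge\frac{|y_k-\tilde y_k|}{|p(z_k)|}-|\tilde y_k|\,\frac{|p(z_k)-p(\tilde z_k)|}{|p(z_k)p(\tilde z_k)|}\ge\Big(\frac c{t_k^2}-\frac C{t_k}\Big)|y_k-\tilde y_k|.$$

For small $\eta_0$ it follows that

$$|s_0-\tilde s_0|\le C\rho_w\,|s_k-\tilde s_k|,\qquad \rho_w=\prod_{j<k}\rho_{\alpha_j}.$$

Thus the values $s_0$ that use the word $w$ and have $k$ as their first critical iteration lie in three intervals of length $C\rho_w\epsilon_k$. The sum of $\rho_w$ over words of length $k$ is $\Delta^k=1$. The values of $s_0$ with a critical iteration therefore have measure at most $C\sum_k\epsilon_k=O(\eta_0)$, which is less than $\ell/2$ for small $\eta_0$.

This holds for all $(z_0,z_0')$ in an open set. The points without critical iterations form a Borel set, and Fubini's theorem shows that it has positive measure. □

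For step halving, the two theorems determine the safe depth of backtracking up to one halving.

**Corollary 5.1 (Step halving)** *Let $q=1$ and $\mathcal A=\{\tau,\tau/2,\dots,\alpha_{\min}\}$ with $\alpha_{\min}<\tau$, and let (C1) and (C2) hold. If $\rho_{\alpha_{\min}}\le\sqrt2-1$, the saddle is safe for $\mathcal A$. If $\rho_{2\alpha_{\min}}>\sqrt2-1$, it attracts an open set under $\mathcal A$.*

**Proof:** Put $\xi(\alpha)=1/\rho_\alpha-1$, with the value $\infty$ when $\alpha h=1$. This function has a power series with nonnegative coefficients and no constant term. Hence $\xi(2\alpha)\ge2\xi(\alpha)$.

In the first case $\xi(\alpha_{\min})\ge\sqrt2$, and

$$\Delta\le\sum_{i\ge0}\frac1{1+2^i\sqrt2}<0.907+\frac1{8\sqrt2}<1.$$

Here $0.907$ bounds the first four terms.

In the second case $\xi(2\alpha_{\min})<\sqrt2$, so $\xi(\alpha_{\min})\,\xi(2\alpha_{\min})<1$. This is equivalent to $\rho_{\alpha_{\min}}+\rho_{2\alpha_{\min}}>1$, and Theorem 5.1 applies to these two stepsizes. □

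Next, suppose that $B(0)$ is obtained from $H$ by replacing the negative eigenvalues of $Z^THZ$ with positive ones, and possibly adding a multiple of $NN^T$. Then $Z^T(B(0)-H)$ has rank $q$. If the replacement is a change of sign, then $\kappa_i=1$.

**Corollary 5.2 (Newton steps)** *Suppose that $Z^T(B(0)-H)$ has rank $q$. Then the saddle is safe for $\{1,\frac12,\frac14\}$. If moreover $q=1$, $\kappa=1$ and $p_1$ does not vanish identically on $E^s$, then it attracts an open set under $\{1,\frac12,\frac14,\frac18\}$.*

**Proof:** By Lemma 2.1, $I-M$ has rank $q$. It is invertible on $E^u$, so it vanishes on $E^s$. Hence $r_\alpha\le1-\alpha$ for $\alpha\le1$, and

$$\Delta(\{1,\tfrac12,\tfrac14\})\le0+\tfrac14+\tfrac9{16}<1.$$

In the second case (C1) and (C2) hold with $h=h_{\max}=1$, and $\rho_{1/4}+\rho_{1/8}=\frac9{20}+\frac{49}{72}>1$. □

### 5.3 Saddles of Any Index

Several unstable directions must now be controlled by one binary choice. Let $P_1(x)=\max\{0,g^1(x),\dots,g^m(x)\}$, and let $\Phi_1=f+\sigma P_1$ be the $l_\infty$ merit function.

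**Theorem 5.2 (Two small stepsizes suffice)** *Let (A1)–(A3) and (C2) hold, and let $\kappa_1,\dots,\kappa_q$ be distinct. Fix $\theta,c_1\in(0,1)$ and $\sigma>\|\mu_*\|_1$. For all sufficiently small $\tau>0$, the saddle attracts an open set under $\{\tau,\theta\tau\}$. Every step of the convergent orbits satisfies*

$$\Phi_1(x+\alpha d)\le\Phi_1(x)-c_1\alpha\big(\sigma P_1(x)-\langle\nabla f(x),d\rangle\big). \tag{6}$$

**Proof:** We first find an invariant set for the model (3). Put $D=\operatorname{diag}(\kappa_i+2h)$ and $b^i=h^2/(\kappa_i+2h)$. Change variables by

$$s^i=\frac1{\kappa_i+2h}+\tau\zeta^i.$$

With $u=\alpha/\tau\in\{\theta,1\}$, the map $F_\alpha$ becomes

$$\zeta_+=\zeta+\alpha\big(D\zeta-ub+O(\tau(1+\|\zeta\|))\big). \tag{7}$$

We compare (7) with the control system $\dot\zeta=D\zeta-ub$, where $u(\cdot)$ takes values in $[\theta,1]$. Let $\bar u=(1+\theta)/2$ and $\bar\zeta=\bar uD^{-1}b$. A control steers $\zeta_0$ to $\bar\zeta$ at time $1$ exactly when

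$$\zeta_0-\bar\zeta=\int_0^1e^{-Dr}b\,(u(r)-\bar u)\,dr.$$

The components of $e^{-Dr}b$ are linearly independent functions of $r$. The points that can be steered in this way therefore include a closed ball $K$ about $\bar\zeta$, which does not depend on $\tau$.

Take $\zeta_0\in K$ and a corresponding control, extended by $\bar u$ after time $1$. Define a word recursively, as follows. With $T_k=\sum_{j<k}\alpha_j$, choose $u_k=1$ if

$$\sum_{j<k}\alpha_ju_j-\int_0^{T_k}u(r)\,dr$$

is negative, and $u_k=\theta$ otherwise. Put $\alpha_k=\tau u_k$. The displayed difference never exceeds $\tau$ in absolute value.

Summing (7) and applying the discrete Gronwall inequality gives $\|\zeta_k-\zeta(T_k)\|\le C\tau$ for $T_k\le2$, uniformly in $\zeta_0\in K$. At the first $k$ with $T_k\ge1$, the point $\zeta_k$ is thus within $C\tau$ of $\bar\zeta$. For small $\tau$, every point of $K$ is mapped into the interior of $K$ by some nonempty word.

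Fix such a $\tau$, with $\tau h_{\max}<1$, and regard $K$ as a set of values of $s$. By compactness, finitely many words suffice, and the images can be kept at a fixed distance from the boundary of $K$. Let $R$ exceed by one the norms of all model values along these words.

Apply the words successively to the true iteration, choosing each from the current value of $s$. By Lemma 5.1, the error accumulated within one word is at most $C\eta_0$. For small $\eta_0$, induction shows that $\|s_j\|\le R$ throughout and that $s_j\in K$ at the end of each word. Hence $x_j\to0$, for an open set of starting points.

It remains to check (6). Put $\phi=\sigma P_1-\langle\nabla f,d\rangle$. Near $0$ we have $\sigma>\|\hat\mu\|_1$, so the optimality conditions of (QPS) give

$$\phi=\langle d,Bd\rangle+\sigma P_1-\langle\hat\mu,g\rangle\ge\langle d,Bd\rangle.$$

Taylor expansion and the linearized constraints give $\Phi_1(x+\alpha d)\le\Phi_1(x)-\alpha\phi+C\alpha^2\|d\|^2$ for $\alpha\le1$. Thus (6) holds for small $\tau$. □

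## 6 Two Explicit Switching Rules

The rules of Section 5 use knowledge of the saddle. We now show that rules based only on data at the current iterate can have the same effect.

### 6.1 The Algorithm of Tzallas-Regas and Rustem

We recall how Algorithm 1 of [1] acts when $\|d_k\|\le\epsilon_d$ and $\|[g(x_k)]^+\|^2\le\epsilon_g$, where $\epsilon_d,\epsilon_g>0$ are its tolerances and $[\cdot]^+$ is the positive part. The penalty parameter $\sigma$ is then left unchanged. The switch is the sign of

$$w_k=\langle d_k,\nabla f(x_k)\rangle+\langle d_k,B_kd_k\rangle=\langle\hat\mu(x_k),g(x_k)\rangle.$$

The stepsize is the first of $1,\theta,\theta^2,\dots$ for which the selected merit function $\Phi_i$ decreases by at least $c_i\alpha\phi_i$.

If $w_k\le0$, the algorithm selects

$$\Phi_2=f+\frac1{2\sigma}\big\|[\sigma g+\pi]^+\big\|^2,\qquad\phi_2=-\langle d,\nabla\Phi_2\rangle.$$

Initially $\pi=[-\sigma g(x_0)]^+$. At current and trial points, $\pi^i$ is reset to $-\sigma g^i$ if $g^i\le0$, and is otherwise kept. The multiplier $\hat\mu(x_k)$ is stored as $\mu_{k+1}$.

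If $w_k>0$, the algorithm searches from $(x_k,\mu_k)$ along $\delta=(d_k,\hat\mu(x_k)-\mu_k)$, using

$$\Phi_3=\tfrac12\|E\|^2,\qquad \phi_3=-\langle\delta,\hat JE\rangle,$$

where

$$E=\begin{pmatrix}\nabla_x\mathcal L\\ \operatorname{diag}(\mu)g\end{pmatrix},\qquad \hat J=\begin{pmatrix}B_k&\nabla g\\ \operatorname{diag}(\mu)\nabla g^T&\operatorname{diag}(g)\end{pmatrix}.$$

For its convergence analysis, [1] adds the safeguard that $\Phi_2$ must decrease at every iteration. The constants used in its experiments are $\theta=\frac12$ and $c_i=10^{-4}$.

**Theorem 6.1** *Let $\theta\in(0,1)$, $c_2\in(0,\frac12)$ and $c_3\in(0,\frac1{10}]$, and let the remaining parameters be arbitrary. There is a problem (ICP) in four variables, with a coercive polynomial objective and two quadratic constraints, for which the following holds. Algorithm 1 of [1], run in exact arithmetic with $B_k=I$, converges to a saddle of index one from a nonempty open set of starting points. This is true with or without the safeguard. The runs use only the stepsizes $1$ and $\theta$, and the saddle is safe for each of them alone.*

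**Proof:** *The problem.* Choose $h\in(0,\frac18)$ with

$$h(2-h)<2c_3<h(2-\theta h). \tag{8}$$

For example, solve $h(2-(1+\theta)h/2)=2c_3$. Put $\kappa=h$, $\alpha^+=1$ and $\alpha^-=\theta$. Then $\rho^->\rho^+>\frac{49}{72}$, so $W$ is nonempty. Fix $\bar s\in W$, and take $K$ and $\omega$ from Lemma 3.1.

In the variables $x=(t,y,a,b)$, put $u=b+\beta t^2$, where $\beta\in(0,1)$ will be small. With the Euclidean norm, define

$$f=\tfrac h2(t^2-y^2)+t^2y-a+u\,(y-\bar st^2)+\|x\|^6,\qquad g^1=a+u,\qquad g^2=a-u.$$

The constraint gradients are independent everywhere. The origin is a KKT point with $\mu_*=(\frac12,\frac12)$ and reduced Hessian $\operatorname{diag}(h,-h)$. By Theorem 4.1 it is safe for $\{1\}$ and for $\{\theta\}$.

*The region.* For $\alpha\in\{1,\theta\}$, consider the affine map

$$\nu\mapsto\frac{(1-\alpha)\nu+\alpha^2h^2}{(1-\alpha h)^2}. \tag{9}$$

Its slope lies in $[0,1)$, and its fixed point $\alpha h^2/(1-2h+\alpha h^2)$ lies in $(0,1)$. Choose $\nu_0>0$ below both fixed points. Both maps then send $[\nu_0,1]$ into its interior. Let $\mathcal C$ be the set of points with

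$$0<t\le\bar t,\qquad s=\frac y{t^2}\in K,\qquad\nu=\frac u{\beta t^2}\in[\nu_0,1],\qquad|a|\le\beta^2t^4.$$

We choose $\beta$ first, and then $\bar t$ with $\bar t^2\le\beta$. The constants in the $O$-terms below depend on neither. For small $\bar t$ we have $g^1>0>g^2$ on $\mathcal C$.

*The search direction.* Treat both linearized constraints as equalities, and put $m_\pm=\hat\mu^1\pm\hat\mu^2$. Then

$$d=-\nabla f-m_+\nabla a-m_-\nabla u,\qquad d_a=-a,\qquad\langle\nabla u,d\rangle=-u.$$

On $\mathcal C$ we have $\partial_tf=ht+O(t^3)$ and $\partial_bf=(s-\bar s)t^2+O(t^6)$. Using $m_-\|\nabla u\|^2=u-\langle\nabla u,\nabla f\rangle$, we find

$$m_+=1+O(t^4),\qquad m_-=t^2(\bar s-s+O(\beta)),$$

$$d_t=-ht+O(t^3),\qquad d_y=t^2(hs-1+O(\beta)),\qquad d_b=O(t^2).$$

In particular $\hat\mu=\mu_*+O(t^2)>0$, so $d$ solves (QPS). Moreover

$$w=m_+a+m_-u=\beta\nu t^4\,(\bar s-s+O(\beta)). \tag{10}$$

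A step $\alpha\in\{1,\theta\}$ gives

$$t_+=(1-\alpha h)t\,(1+O(t^2)),\qquad s_+=F_\alpha(s)+O(\beta),$$

$$a_+=(1-\alpha)a,\qquad u_+=(1-\alpha)u+\beta\alpha^2d_t^2. \tag{11}$$

Thus $\nu_+$ is given by (9) up to $O(t^2)$. Also $1-\alpha<(1-\alpha h)^4$, because $h<\frac14$. For small $\bar t$, both steps therefore preserve the conditions on $t$, $\nu$ and $a$ that define $\mathcal C$.

Fix $\beta$ so small that the $O(\beta)$ terms in (10) and in $s_+$ are less than $\omega$. Then $w\le0$ implies $s\ge\bar s-\omega$, and $w>0$ implies $s\le\bar s+\omega$. By Lemma 3.1, $\mathcal C$ is invariant under the rule

$$\alpha=1\ \text{ if } w\le0,\qquad\alpha=\theta\ \text{ if } w>0. \tag{12}$$

*The line searches.* Start in the interior of $\mathcal C$ with $s>\bar s+\omega$. This is a nonempty open set, and on it $w_0<0$. We show by induction that the algorithm follows (12). For small $\bar t$, both tolerance conditions hold on $\mathcal C$.

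At all current and trial points we have $g^1>0>g^2$. Hence $\pi^1=0$, and the second constraint does not contribute to $\Phi_2$. It follows that

$$\Phi_2=\tfrac h2t^2+O(t^4),\qquad\phi_2=h^2t^2+O(t^4).$$

The unit step lowers $\Phi_2$ by $(1-\frac h2)h^2t^2+O(t^4)$. It is therefore accepted when $w\le0$. Both stepsizes lower $\Phi_2$, so the safeguard never intervenes.

The first iteration stores $\mu_1=\hat\mu(x_0)$. Afterwards $\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\hat\mu(x_k)$. Since $1-\alpha<(1-\alpha h)^2$, the ratio $\|\mu_k-\mu_*\|/t_k^2$ stays bounded for $k\ge1$. The first components of $E$ and $\delta$ are then $ht+O(t^3)$ and $-ht+O(t^3)$, and all their other components are $O(t^2)$. The same description of $E$ holds at trial points, with $t_+$ in place of $t$. Therefore

$$\Phi_3=\tfrac12h^2t^2+O(t^4),\qquad \phi_3=h^2t^2+O(t^3).$$

The decrease of $\Phi_3$ at stepsize $\alpha$, less the required decrease, equals

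$$\tfrac12\alpha h^2t^2\big(h(2-\alpha h)-2c_3\big)+O(t^3).$$

By (8), the unit step is rejected and $\theta$ is accepted when $w>0$.

The run thus follows (12) and stays in $\mathcal C$. Since $t_k\to0$, it converges to the origin. □

The authors of [1] warn that the KKT residual may lead to a saddle. In this example, however, each of the two tests returns a constant stepsize throughout $\mathcal C$, and the saddle is safe for either constant. The attraction is caused by the switch. The example is special, in that the curvatures of the two constraints cancel and (8) is a narrow window when $c_3$ is small.

### 6.2 A Rule That Fails on an Open Set of Problems

Consider gradient descent, and let $e(x)$ be a unit eigenvector for the smallest eigenvalue of $\nabla^2f(x)$. In the hope of leaving saddles quickly, one might take the longer step when the gradient has a noticeable component in this direction:

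$$\alpha=\alpha^+\ \text{ if }\ |\langle e(x),\nabla f(x)\rangle|>\chi\|\nabla f(x)\|^2,\qquad\alpha=\alpha^-\ \text{ otherwise.} \tag{13}$$

**Theorem 6.2** *Let $f\in C^4$ have a nondegenerate saddle of index one at $0$. Suppose that $h$ is simple, with unit eigenvector $v$, and that $p=\frac12D^3f(0)[v,v,e_1]\ne0$. Suppose also that $\alpha^+h_{\max}<1$ and $\Delta(\{\alpha^+,\alpha^-\})>1$. If*

$$\chi=\frac{|p|}{h^2}\Big(\kappa\bar s-\frac{\kappa-h}{\kappa+h}\Big)\quad\text{for some }\bar s\in W, \tag{14}$$

*then the saddle attracts an open set under (13). With the same $\alpha^\pm$ and $\chi$, this remains true for the nearby saddle of every $C^4$ function that is sufficiently $C^3$-close to $f$ near $0$.*

**Proof:** Write $x=tv+z'+ye_1$, with $y=spt^2$ and $s\in K$. First-order perturbation of the eigenvector shows that $e(x)-e_1=O(t)$, and that its $v$-component is $-2pt/(h+\kappa)+O(t\eta)$. Hence

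$$\langle e(x),\nabla f(x)\rangle=-\kappa y+pt^2-\frac{2ph}{h+\kappa}t^2+O(t^2\eta)=-pt^2\Big(\kappa s-\frac{\kappa-h}{\kappa+h}\Big)+O(t^2\eta).$$

The last bracket is positive, because $s>1/(\kappa+2h)$. Also $\|\nabla f(x)\|^2=h^2t^2(1+O(\eta))$. For small $\eta$, rule (13) therefore agrees with (5) whenever $|s-\bar s|>\omega$. The first part of Theorem 5.1 applies.

The hypotheses are open conditions on the second and third derivatives at the saddle. Condition (14) places $\chi$ in an open interval whose endpoints depend continuously on these derivatives. This proves the last assertion. □

For any prescribed $\chi>0$ and $\alpha^+>\alpha^->0$, the hypotheses are met by $f=\frac h2(t^2-y^2)+pt^2y$ with $h$ small and $p$ suitable.

## 7 Conclusions

Saddle avoidance does not pass automatically from individual stepsizes to a method that switches between them. At a nondegenerate saddle, and for stepsizes that contract the stable directions, it does so locally whenever $\Delta<1$. For two stepsizes that do not overshoot and a generic saddle of index one, this condition is also necessary. Above the threshold, sufficient decrease of a merit function need not give protection, and a published switching rule can be attracted to a saddle. Switching rarely restores avoidance.

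We have not proved the converse for general sets of three or more stepsizes, beyond Corollary 5.1. For higher index we have proved attraction only for small steps. Quasi-Newton matrices, which depend on the history of the run, lie outside our framework.
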